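# The Price of Unlabeled Global States in Restless Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the restless multi-armed bandit (RMAB) problem in which an exogenous global Markov chain selects the local Markov chain that generates each arm's reward. In this model, the reward supports of an arm under different global states are disjoint, and the player reads the global state off the reward. Doing so requires knowing which reward value belongs to which state. We ask what it costs not to know these labels. With $N$ arms, at most $M$ reward values per arm and horizon $T\ge\max\{N,M\}$, we show that the minimax regret is

$$\sqrt{MT}+\min\big\{N^{1/3}T^{2/3},\;M^{1/4}\sqrt{NT}\big\},$$

up to a factor polynomial in the number of global states, the local mixing time and $\log(NT)$. With labels, the corresponding rate is $\sqrt{NT}$. For many arms and long horizons, the price of the missing labels is therefore the fourth root of the number of reward values. The upper bound is attained by the Learning under Unlabeled Global States (LUGS) algorithm, which needs no gap or separation condition and no assumption on the global chain.

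## I. Introduction

In an RMAB problem, a player repeatedly selects one of $N$ arms, and every arm evolves whether or not it is selected. Gafni, Yemini and Cohen [1] added an exogenous global Markov process that governs all arms at once. In their motivating application, dynamic spectrum access, the arms are fading channels and the global state is the activity of a primary user.

The model of [1] assumes that the reward supports of each arm under different global states are disjoint. A reward then determines the global state, and the LEMP algorithm of [1] uses that state as an observation. Disjointness, however, only guarantees that a decoder exists. A radio may know the rates that a channel can deliver without knowing which of them indicate an active primary user, and the answer may differ between channels. We study the same model when these decoders are unknown.

### A. Performance Measure without State Labels

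We keep the benchmark of [1]: a genie that knows the model and the last global state, and plays the arm with the highest expected value. The player sees only its own rewards. The bound in [1] is logarithmic in time, with instance-dependent constants. We study the worst case over instances, which includes global states that are hard to tell apart.

### B. Main Results

1) *A new cost of exploration:* Trying an unfamiliar arm makes the player lose track of the global state, so it also spoils the next decision. Testing an arm to accuracy $\kappa$ takes about $\kappa^{-2}$ plays. We construct instances in which these plays are too few to learn its decoder, and each costs about $\min\{1,\kappa\sqrt M\}$ in the following round. Balancing this cost over $N$ arms against $\kappa T$ gives the second term of the rate.

2) *Algorithm development:* LUGS concentrates its plays on a small core of arms. It evaluates the other arms without learning their decoders accurately, and admits one to the core only when it has accumulated a substantial advantage.

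3) *Performance analysis:* For a bounded number of global states and bounded local mixing time, our upper and lower bounds match up to logarithms in $N$, $M$ and $T$ simultaneously (Theorems 1 and 2). The cost of searching the arms changes from $T^{2/3}$ to $\sqrt T$ growth at $T=NM^{3/2}$.

### C. Related Work

Learning in RMABs without a global process was studied in [2], [3]. In [4], a hidden global state is recovered from linear rewards using structural side information. Regime switching bandits [5] have a hidden global state and memoryless local rewards, and are learned by spectral methods with regret $\tilde O(T^{2/3})$. Recovering an alphabet partition from one interleaved sequence is studied in [6], with no decisions and with components that freeze when inactive.

Disjoint supports with an unknown decoder also define block MDPs [7]. There, the observation is drawn afresh from the latent state by a law common to all actions. Under reachability and separation conditions, [8] shows that decoding adds only a lower-order term to a $\sqrt T$ regret bound. In our problem it changes the leading term.

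The closest results concern context-lumpable bandits. For $n$ i.i.d. contexts in $r$ unknown groups, Lee et al. [9] obtain regret $\tilde O(\sqrt{r^3(n+N)T})$; see also the subsequent work [10]. Our context, the last arm and its reward, takes $NM$ values, which suggests the rate $\sqrt{NMT}$. Those results do not apply, since our contexts depend on the actions and our rewards have memory. The true rate is also smaller, because the player chooses which alphabet it must read.

Small candidate sets of arms appear in [9] and, under full information, in [11]. We also use EXP3 [12], [13], inverse gap weighting [14], [15], defensive forecasting [16], and the Vovk–Azoury–Warmuth forecaster [17].

## II. System Model and Problem Formulation

The global process $(s_t)_{t\ge0}$ is a Markov chain on at most $S$ states, with transition probabilities $p_{ss'}$. For each arm $i$ and global state $s$ there is an irreducible, aperiodic local chain $(X^i_s(t))_{t\ge0}$ on a finite set $\mathcal X^i_s\subset[0,1]$. It has transition matrix $Q^i_s$, stationary law $\pi^i_s$ and stationary mean $\mu^i_s$. All chains are independent, move in every round, and have arbitrary initial laws. We assume that any two rows of $(Q^i_s)^\tau$ are within total variation distance $1/2$, for an integer $\tau\ge1$.

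For each $i$, the sets $\mathcal X^i_s$ are disjoint and their union $\mathcal X^i$ has at most $M$ elements. The *decoder* $\phi_i$ maps $y\in\mathcal X^i_s$ to $s$. The player knows $S,\tau,T$ and the unions $\mathcal X^i$. It knows neither the decoders nor the transition matrices.

Write $r_t(i)=X^i_{s_t}(t)$. In round $t$, the player chooses an arm $a_t$ and observes only $Y_t=r_t(a_t)$. Define

$$V^i_s=\sum_{s'}p_{ss'}\mu^i_{s'},\qquad K^i_s(y)=p_{s\phi_i(y)}\,\pi^i_{\phi_i(y)}(y).$$

Thus $K^i_s$ is a law on $\mathcal X^i$ with mean $V^i_s$. Fix $g(s)\in\arg\max_iV^i_s$. The regret is

$$R(T)=\mathbb E\sum_{t=1}^T\big[r_t(g(s_{t-1}))-Y_t\big].$$

When the best arms are unique, this is the regret of [1]. We abbreviate $V_t(i)=V^i_{s_{t-1}}$ and $V^*_t=\max_iV_t(i)$. The *context* of round $t\ge2$ is $x_t=(a_{t-1},Y_{t-1})$. It determines $s_{t-1}$.

We use the following guarantee for anytime EXP3 on $n$ arms. Suppose it is run on a set $\mathcal U$ of rounds, where membership is known at the start of each round. Then, for arbitrary adaptive rewards and any arm $j$ fixed before its first use,

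$$\mathbb E\sum_{t\in\mathcal U}[r_t(j)-Y_t]\le2\,\mathbb E\sqrt{|\mathcal U|\,n\log n}.\tag{1}$$

This is [13, Theorem 3.1]. Its proof is pathwise until the final expectation, so it allows $|\mathcal U|$ to be random.

With known decoders, one copy of EXP3 per global state gives $R(T)\le1+2\sqrt{SNT\log N}$. Without them, one copy per context gives the baseline

$$R(T)\le1+2N\sqrt{MT\log N}.\tag{2}$$

Throughout, $S,N,M\ge2$ and $T\ge\max\{N,M\}$. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. We put

$$B=M+\min\{N\sqrt M,\;N^{2/3}T^{1/3}\},\qquad \ell=\log(SNT).$$

Note that $B\ge\max\{N,M\}$.

## III. The Learning under Unlabeled Global States (LUGS) Algorithm

LUGS maintains a set $C$ of *core* arms. The others are *outside* arms. A *stage* is a maximal period with a fixed core, and all estimators, copies of EXP3, capitals and accounts below are reset when a stage begins. The parameters are

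$$L=\tau\lceil2\log_2T\rceil,\qquad \lambda=\tfrac1L\big(1-\tfrac1L\big)^{L-1}\ge\tfrac1{eL},\qquad \alpha=\tfrac{\lambda}{10},$$

$$k=2SL\lceil10S\log(55T)\rceil,\qquad \epsilon=L\sqrt{\frac{Sk^3B\ell}{T}},\qquad H=\frac{c_0k^3B\ell}{\alpha\epsilon},$$

where $c_0\ge1$ is a sufficiently large absolute constant. If $N\le L$ or $\epsilon>1/2$, LUGS runs the baseline (2). Otherwise, it starts with any $L$ arms as its core. The core never exceeds $k$ arms, so there are at most $k$ stages.

### A. Design principles of LUGS

Outside arms must be evaluated from few samples, so information must be shared across contexts. Disjointness makes this possible. For any core arm $j$, the value $V^i_s$ of any other arm is a quadratic form in $\sqrt{K^j_s}$ of rank at most $S$. We learn $K^j_s$ from the core, where samples are plentiful, and use it as a feature for the outside arms.

Local memory creates a second difficulty. Call an arm *stale* if it was played in the preceding $L-1$ rounds, and *fresh* otherwise. Only fresh arms give reliable samples of $K^i_s$. Stale arms may still be the best ones, so we forecast their rewards by a method that makes no distributional assumption.

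### B. Description of the exploration rounds

Each round is marked independently with probability $1/L$. A round $t\ge L$ is an *exploration round* if it is marked and the preceding $L-1$ rounds are not. Let $\chi_t$ indicate this event, which has probability $\lambda$.

Outside arms are played only in exploration rounds. In such a round, therefore, the context comes from a core arm, all outside arms are fresh, and at least one core arm is fresh. LUGS computes a forecast $v_t(a)\in[0,1]$ for every arm and then samples an arm.

*1) Fresh core arms.* Each core arm $j$ has a Bayesian predictor. Its prior draws a uniform map $\psi$ from the contexts of core arms to $\{1,\dots,S\}$, and independent uniformly distributed laws $\nu_1,\dots,\nu_S$ on $\mathcal X^j$. It models the reward in context $x$ as a sample of $\nu_{\psi(x)}$. It is updated in the exploration rounds in which $j$ is fresh and played.

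Let $\hat K_{t,j}$ be its predictive law at $x_t$, and let $u_t(j)=v_t(j)$ be the mean of this law. Let $j_t$ maximize $v_t(j)$ over the fresh core arms, and set $f_t=v_t(j_t)$.

*2) Outside arms.* Let $z_t$ be a block-diagonal matrix with one block per core arm. Block $j_t$ equals $\sqrt{\hat K_{t,j_t}}\sqrt{\hat K_{t,j_t}}^{\top}$, with square roots taken entrywise, and the other blocks are zero. We regard $z_t$ as a unit vector under the Frobenius inner product. For an outside arm $i$, let

$$u_t(i)=\operatorname{clip}_{[0,1]}\Big[z_t^\top\Big(I+z_tz_t^\top+\sum_{t'}z_{t'}z_{t'}^\top\Big)^{-1}\sum_{t'}Y_{t'}z_{t'}\Big],\qquad v_t(i)=\min\{u_t(i),f_t\},$$

where $t'$ ranges over the earlier plays of $i$ in the stage.

*3) Sampling rule.* Given the stale forecasts of step 4, put

$$b_t=\max_av_t(a),\qquad \gamma_t(a)=\epsilon+b_t-v_t(a),\qquad \gamma_t=\gamma_t(j_t).$$

Let $w_a=1$ for core arms and $w_a=1/B$ for outside arms. LUGS plays $a$ with probability $q_t(a)\propto w_a/\gamma_t(a)$. A core arm attains $b_t$, so the normalizing constant lies in $[1/\epsilon,2k/\epsilon]$. Hence

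$$q_t(a)\ge\frac{w_a\epsilon}{2k\gamma_t(a)},\qquad \sum_aq_t(a)\gamma_t(a)\le2k\epsilon,\qquad q_t(i)\le\frac{q_t(j_t)}B\ \ (i\notin C).\tag{3}$$

*4) Stale arms.* We introduce a gambler $\star$, and one gambler for each map $e$ from the contexts of core arms to $C\cup\{0\}$. Each starts with capital $W^e=1$. If a stale arm $a$ is played, the capital of gambler $e$ is multiplied by $1+\eta^e_a(Y_t-v_t(a))$, where

$$\eta^\star_a=-\epsilon,\qquad \eta^e_a=\frac{\epsilon\,\mathbf 1\{e(x_t)=a\}}{8k\,q_t(a)}.$$

The stakes depend continuously on the stale forecasts, and (3) gives $|\eta^e_a|\le1/2$. Let $\Lambda_a=\sum_eW^e\eta^e_a$, summed over all gamblers. LUGS chooses the stale forecasts as a fixed point of

$$\big(v(a)\big)_{a\text{ stale}}\longmapsto\big(\operatorname{clip}_{[0,1]}[v(a)+\Lambda_a]\big)_{a\text{ stale}},$$

which exists by Brouwer's theorem. At a fixed point, $\Lambda_a(y-v_t(a))\le0$ for every $y\in[0,1]$. Thus the total capital never increases.

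### C. Description of the exploitation rounds

All other rounds are *exploitation rounds*. LUGS keeps one copy of EXP3 on $C$ for each context, and follows and updates the copy indexed by $x_t$. In round 1 it plays any core arm.

### D. Core selection condition

Each outside arm has an account, initially zero. In an exploration round, the account of $i$ increases by

$$d_t(i)=\big(u_t(i)-f_t-3\alpha\gamma_t\big)_+ .$$

If some account has reached $3H$ at the end of the round and $|C|<k$, one such arm joins the core and a new stage begins. In a stage with $|C|<k$, every account is therefore at most $3H+1\le4H$.

## IV. Regret Analysis

**Theorem 1.** *On every instance of Section II, LUGS satisfies*

$$R(T)=O\big(S^6\tau^4\ell^7\sqrt{BT}\big).$$

**Theorem 2.** *For every policy, there is an instance with at most two global states and memoryless local chains on which*

$$R(T)=\Omega\big(\sqrt{BT}\big).$$

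*This holds even if the player is given the global transition matrix.*

The quantity $\sqrt{BT}$ is within a constant factor of the rate in the abstract. Theorem 2 is proved in Appendix F.

For the proof of Theorem 1, let $C_t$ be the core in round $t$. Let $\sigma_t$ maximize $V_t(\cdot)$ over $C_t$, with ties broken by index, and set $\Delta_t=V^*_t-V_t(\sigma_t)$. The *past* of round $t$ consists of the global states, plays and rewards before $t$, and the marks up to $t$. We write $\mathbb E_t$ for expectation given the past.

*Proof of Theorem 1.* We show that $R(T)=O(k\epsilon T)$. This suffices, since $k\epsilon T=L\sqrt{Sk^5\ell BT}$, $L=O(\tau\ell)$ and $k=O(S^2\tau\ell^2)$. The claim follows from (2) if $N\le L$, and from $R(T)\le T$ if $\epsilon>1/2$. Assume that neither case holds.

Lemma 1 controls local memory. Lemmas 2 and 3 show that the forecasts are accurate and the core stays small. Lemmas 4 and 5 then treat the two types of rounds.

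**Lemma 1.** *(i) In an exploration round, if $a$ is fresh, the law of $r_t(a)$ given the past is within total variation distance $T^{-2}$ of $K^a_{s_{t-1}}$.*

*(ii) Let $G_t=G(C_t,s_{t-1})$ for a fixed $[0,1]$-valued function $G$. Let $I_t=\chi_t$ for all $t$, or $I_t=1-\chi_t$ for all $t$. Each of the following is $O(kL)$ in absolute value:*

$$\mathbb E\sum_tI_tG_t\big[r_t(\sigma_t)-V_t(\sigma_t)\big],\qquad \mathbb E\sum_t(\chi_t-\lambda)G_t,\qquad \mathbb E\sum_t\big[r_t(g(s_{t-1}))-V_t^*\big].$$

For a fresh arm $a$ in an exploration round, define the excess error

$$\xi_t(a)=\big(|u_t(a)-V_t(a)|-\alpha\gamma_t(a)\big)_+,$$

and let $\xi_t(C)$ be its sum over the fresh core arms.

**Lemma 2.** *There is an event $\mathcal E$ of probability at least $1-2/T$ on which, in every stage, $\sum_t\xi_t(C)\le H$ and $\sum_t\xi_t(i)\le H$ for every outside arm $i$.*

**Lemma 3.** *On $\mathcal E$, the core always has fewer than $k$ arms.*

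**Lemma 4.** $\ \mathbb E\sum_t(1-\chi_t)[r_t(\sigma_t)-Y_t]=O(\epsilon T)$.

**Lemma 5.** $\ \mathbb E\sum_t\chi_t\big[V^*_t-Y_t+\Delta_t/\lambda\big]=O(k\epsilon T+kSH/\lambda+kL)$.

These lemmas are proved in Appendices A–E. By Lemma 1(ii), $R(T)=\mathbb E\sum_t(V^*_t-Y_t)+O(kL)$. In exploitation rounds, write

$$V^*_t-Y_t=\Delta_t+[V_t(\sigma_t)-r_t(\sigma_t)]+[r_t(\sigma_t)-Y_t].$$

Lemmas 1(ii) and 4 bound the last two terms. For the first, Lemma 1(ii) gives

$$\mathbb E\sum_t\Delta_t\le\mathbb E\sum_t\chi_t\Delta_t/\lambda+O(kL^2).$$

Adding the exploration rounds and applying Lemma 5 yields

$$R(T)=O(k\epsilon T+kSH/\lambda+kL^2).$$

Finally, $SH/\lambda=O(Sk^3L^2B\ell/\epsilon)=O(\epsilon T)$ and $L^2\le\epsilon T$. ∎

*Remark.* The fourth root comes from the arms having different decoders. Suppose they are known to share one unknown decoder on a common set of $M$ values. Index the copies of EXP3 by the last reward alone and take $B=N+M$. Lemma 4 then follows from the first paragraph of its proof, and the other lemmas use only $B\ge\max\{N,M\}$. Theorem 1 thus holds with $\sqrt{(N+M)T}$ in place of $\sqrt{BT}$.

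## V. Conclusion

The genie of [1] can be matched without knowing how rewards encode the global state. For bounded $S$ and $\tau$, we determined the resulting minimax regret up to logarithms. For $T\ge NM^{3/2}$, it exceeds the labeled rate by the factor $M^{1/4}+\sqrt{M/N}$.

The result concerns statistical rates, and we report no simulations. We have not optimized the powers of $S$, $\tau$ and $\ell$, so the guarantee improves on (2) only when $N$ is large relative to them. As stated, LUGS takes exponential time. It remains open to find the sharp dependence on $S$, to decide whether any dependence on $\tau$ is needed, and to attain the rate efficiently.

## Appendix A: Proof of Lemma 1

By submultiplicativity, every row of $(Q^a_s)^L$ is within $T^{-2}$ of $\pi^a_s$.

(i) Condition on $s_0,\dots,s_{t-1}$, the player's randomness, the chains of all other arms, and the chains of arm $a$ up to time $t-L$. These determine whether $t$ is an exploration round with $a$ fresh. If it is, they also determine the past. Given them, $s_t$ has law $p_{s_{t-1}\cdot}$, and the local chains of $a$ independently take $L$ further steps. The claim follows.

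(ii) Discard the first $L$ rounds, and replace $C_t$ by $C_{t-L+1}$ in the definitions of $G_t$ and $\sigma_t$. The core changes at most $k$ times, so this affects $O(kL)$ bounded terms.

Now condition on everything up to round $t-L$ and on $s_0,\dots,s_{t-1}$. The modified $G_t$ and $\sigma_t$ are then fixed. The variable $\chi_t$ has mean $\lambda$ and is independent of $r_t(\cdot)$, and each $r_t(a)$ has mean within $T^{-2}$ of $V_t(a)$. Summing over $t$ gives all three bounds. ∎

## Appendix B: Proof of Lemma 2

Modify the one-step conditional laws of the trajectory as follows. Whenever a fresh arm $a$ is played in an exploration round, draw $Y_t$ exactly from $K^a_{s_{t-1}}$ and set $s_t=\phi_a(Y_t)$. Use the same rule after any history of true probability zero. By Lemma 1(i), this changes the law of the trajectory by at most $1/T$ in total variation. We work under the modified law.

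Put $\rho=1/(4N^2T)$. By Ville's inequality, a nonnegative supermartingale starting at 1 stays below $1/\rho$ with probability at least $1-\rho$. We also use its standard consequence for adapted $Z_t\in[0,2]$: each of $\sum Z_t$ and $\sum\mathbb E_tZ_t$ is at most twice the other plus $4\log(1/\rho)$. Each direction holds at all times with probability at least $1-\rho$. We call these the Chernoff bounds.

Fix a stage. Sums below range over its exploration rounds.

**Step 1: Core arms.** For a fresh core arm $j$, let $h_t(j)=\big\|\sqrt{\hat K_{t,j}}-\sqrt{K^j_{s_{t-1}}}\big\|_2$.

The uniform mixture of laws on at most $M$ symbols gives any string of length at most $T$ at least $(T+1)^{-M}$ times its maximum likelihood. The true map $\psi$ has prior mass at least $S^{-kM}$. Multiplying over the $S$ components and the core arms,

$$U:=\prod_{t:\ a_t\text{ fresh core}}\frac{\hat K_{t,a_t}(Y_t)}{K^{a_t}_{s_{t-1}}(Y_t)}\ \ge\ \big(S^{-kM}(T+1)^{-SM}\big)^k=e^{-O(k^2M\ell)}.$$

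The factor that round $t$ contributes to $\sqrt U$ has conditional mean $1-\frac12\sum_jq_t(j)h_t(j)^2$. Hence $\sqrt U\exp\big(\frac12\sum_{t,j}q_t(j)h_t(j)^2\big)$ is a supermartingale, and Ville's inequality gives

$$\sum_t\ \sum_{j\text{ fresh core}}q_t(j)h_t(j)^2=O(k^2M\ell).\tag{4}$$

Also, $|u_t(j)-V_t(j)|$ is at most the total variation distance between the two laws, which is at most $h_t(j)$.

**Step 2: A linear representation.** Fix an outside arm $i$. Let $\Theta$ be block diagonal, with block $j\in C$ equal to

$$\sum_{s'}\mu^i_{s'}\sqrt{\pi^j_{s'}}\sqrt{\pi^j_{s'}}^{\top}.$$

By disjointness, the vectors $\sqrt{\pi^j_{s'}}$ are orthonormal for each $j$. Each block thus has operator norm at most 1, and $\|\Theta\|_F^2\le kS$.

Define $z^*_t$ like $z_t$, using $K^{j_t}_{s_{t-1}}$ in place of $\hat K_{t,j_t}$. Since $\sqrt{K^j_s}=\sum_{s'}\sqrt{p_{ss'}}\sqrt{\pi^j_{s'}}$, we have $\langle\Theta,z^*_t\rangle=V_t(i)$. With $h_t=h_t(j_t)$ and $\bar u_t=\langle\Theta,z_t\rangle$, it follows that

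$$\|z_t-z^*_t\|_F\le2h_t,\qquad |\bar u_t-V_t(i)|\le2h_t.\tag{5}$$

Let $\mathcal I$ be the set of rounds of the stage in which $i$ is played. By (3), (4) and $B\ge M$, we have $\sum_tq_t(i)h_t^2=O(k^2\ell)$. A Chernoff bound gives

$$\sum_{t\in\mathcal I}h_t^2=O(k^2\ell).\tag{6}$$

**Step 3: Regression.** The Vovk–Azoury–Warmuth bound [17, Theorem 11.8] states that, for every sequence with $|Y_t|\le1$ and every comparator $\Theta$,

$$\sum_{\mathcal I}(u_t(i)-Y_t)^2-\sum_{\mathcal I}(\langle\Theta,z_t\rangle-Y_t)^2\le\|\Theta\|_F^2+\log\det\Big(I+\sum_{\mathcal I}z_tz_t^\top\Big).\tag{7}$$

Clipping the prediction only decreases the left side.

The vectors $z_t^*$ span a space of dimension at most $kS$. Apply Fischer's determinant inequality to this space and its orthogonal complement, and use $\log\det(I+A)\le\operatorname{tr}A$ on the complement. By (5), the log-determinant is at most $kS\log(T+1)+4\sum_{\mathcal I}h_t^2$. The right side of (7) is therefore $O(k^2\ell)$.

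Put $A_1=\sum_{\mathcal I}(u_t(i)-V_t(i))^2$ and $A_2=\sum_{\mathcal I}(\bar u_t-V_t(i))^2$. The left side of (7) equals

$$A_1-A_2-2\sum_{\mathcal I}(u_t(i)-\bar u_t)(Y_t-V_t(i)).$$

By Hoeffding's lemma and Ville's inequality, the last sum is at most

$$\tfrac18\sum_{\mathcal I}(u_t(i)-\bar u_t)^2+\log\tfrac1\rho\le\tfrac14(A_1+A_2)+\log\tfrac1\rho.$$

Equations (5) and (6) give $A_2=O(k^2\ell)$, so $A_1=O(k^2\ell)$. The other Chernoff bound yields

$$\sum_tq_t(i)(u_t(i)-V_t(i))^2=O(k^2\ell).\tag{8}$$

**Step 4: Excess errors.** The inequality $(x-y)_+\le x^2/(4y)$ and (3) give

$$\xi_t(a)\le\frac{k}{2\alpha\epsilon}\cdot\frac{q_t(a)}{w_a}\,(u_t(a)-V_t(a))^2.$$

Now (4) and (8) prove the required bounds once $c_0$ is large enough. We used at most $1+3N$ events in each of at most $N$ stages, so they all hold with probability at least $1-1/T$. Returning to the true law costs another $1/T$. ∎

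## Appendix C: Proof of Lemma 3

**Step 1: Comparing arms.** In an exploration round, let $F_t$ be the largest true value $V_t(j)$ of a fresh core arm. Every fresh arm satisfies $v_t(a)\le f_t$ and $\gamma_t(a)=\gamma_t+f_t-v_t(a)$. Hence $v_t(a)+\alpha\gamma_t(a)\le f_t+\alpha\gamma_t$, and so

$$|F_t-f_t|\le\alpha\gamma_t+\xi_t(C).$$

An outside arm satisfies $u_t(i)\le v_t(i)+3\alpha\gamma_t+d_t(i)$. Consequently,

$$V_t(i)\le v_t(i)+\alpha\gamma_t(i)+3\alpha\gamma_t+d_t(i)+\xi_t(i),\tag{9}$$

$$V_t(i)-F_t\le5\alpha\gamma_t+d_t(i)+\xi_t(i)+\xi_t(C).\tag{10}$$

If $d_t(i)>0$, then $\gamma_t(i)=\gamma_t$, and we also have

$$V_t(i)-F_t\ge d_t(i)+\alpha\gamma_t-\xi_t(i)-\xi_t(C).\tag{11}$$

**Step 2: Each admission makes progress.** Consider a stage that ends by admitting arm $i$. Let $i^\circ_t$ be the best outside arm for state $s_{t-1}$, with ties broken by index. We claim that some exploration round of the stage satisfies

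$$V_t(i)-F_t>\frac{V_t(i^\circ_t)-F_t}{10S}+\frac{\alpha\epsilon}2.\tag{12}$$

Otherwise, (10), (11) and $\gamma_t\ge\epsilon$ give, in every such round,

$$d_t(i)\le\xi_t(i)+1.1\,\xi_t(C)+\frac{d_t(i^\circ_t)+\xi_t(i^\circ_t)}{10S}.$$

The arm $i^\circ_t$ takes at most $S$ values. Summing over the stage on $\mathcal E$ gives $3H\le H+1.1H+(4H+H)/10$, a contradiction.

**Step 3: Counting admissions.** Charge the admission to the state $s=s_{t-1}$ in (12). Let $V_s^\circ$ be the best outside value at $s$. Let $D_s$ be $V^\circ_s$ minus the $L$-th largest core value at $s$. Then $D_s\le1$, and $D_s$ never increases as the core grows.

At most $L-1$ arms are stale, so $V^\circ_s-F_t\le D_s$. Thus (12) implies

$$0\le V^\circ_s-V^i_s<\Big(1-\frac1{10S}\Big)D_s-\frac{\alpha\epsilon}2.$$

An admission charged to $s$ therefore requires $D_s>\alpha\epsilon/2\ge1/(55T)$.

Suppose $D_s\le D$ at some time. After $L$ further admissions charged to $s$, the core contains $L$ arms with value at least $V_s^\circ-(1-\frac1{10S})D$. So $D_s\le(1-\frac1{10S})D$, unless no outside arms remain.

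Each state is therefore charged at most $L\lceil10S\log(55T)\rceil$ times. The core has at most $L+k/2<k$ arms. ∎

## Appendix D: Proof of Lemma 4

Round 1 contributes at most 1. Within a stage, $\sigma_t$ is a fixed function of the context, so (1) applies to each copy of EXP3. Over all stages, at most $k^2M$ copies are indexed by contexts of core arms. By Cauchy–Schwarz, they contribute at most $2\sqrt{k^3MT\ell}\le2\epsilon T$.

At most $kNM$ copies are indexed by contexts of outside arms. By (3), the expected number of rounds with such a context is at most $NT/B$. Bounding each round by 1, or using (1) and Jensen's inequality, shows that they contribute at most

$$\min\Big\{\frac{NT}B,\ 2kN\sqrt{\frac{MT\ell}B}\Big\}.$$

If $B\ge N^{2/3}T^{1/3}$, the first expression is at most $\sqrt{BT}$. Otherwise $B\ge N\sqrt M$, and the second is at most $2k\sqrt{BT\ell}$. Both bounds are $O(\epsilon T)$. ∎

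## Appendix E: Proof of Lemma 5

All sums range over exploration rounds. Whenever we restrict to $\mathcal E$, the summands are $O(1/\lambda)$, so its complement contributes $O(L)$.

Let $\Gamma=O(kM\ell)$ bound the logarithm of the number of gamblers. Write $1+\zeta_t^e$ for the factor applied to the capital of gambler $e$ in round $t$. The total capital never increases, and $\log(1+\zeta)\ge\zeta-\zeta^2$ for $|\zeta|\le1/2$. Hence, in every stage and for every gambler,

$$\sum_t\big[\zeta^e_t-(\zeta^e_t)^2\big]\le\Gamma.\tag{13}$$

We split the summand of the lemma as $(b_t-Y_t)+(V_t^*-b_t+\Delta_t/\lambda)$.

**Step 1: The term $b_t-Y_t$.** By (3), $\mathbb E_t[b_t-v_t(a_t)]\le2k\epsilon$. Applying (13) to $\star$ bounds the sum of $v_t(a_t)-Y_t$ over all stale plays by $k\Gamma/\epsilon+\epsilon T$.

For fresh arms $v_t\le u_t$, so Lemma 1(i) and (3) give

$$\mathbb E_t\big[\mathbf 1\{a_t\text{ fresh}\}(v_t(a_t)-Y_t)\big]\le2k\epsilon+T^{-2}+\sum_{a\text{ fresh}}q_t(a)\xi_t(a).$$

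On $\mathcal E$, the last term sums to at most $H+NH/B\le2H$ per stage. The total for this step is $O(k\epsilon T+kH+L)$.

**Step 2: Rounds with $\Delta_t=0$.** By Lemma 1(ii) with $G_t=\mathbf 1\{\Delta_t=0\}$, we may replace $V^*_t$ by $r_t(\sigma_t)$ at a cost of $O(kL)$. If $\sigma_t$ is fresh, then

$$\mathbb E_tr_t(\sigma_t)-b_t\le\epsilon+\xi_t(\sigma_t)+T^{-2},$$

and Lemma 2 applies.

For stale $\sigma_t$, use the gambler $e$ that maps each context to the best core arm for its state when that arm is optimal, and to 0 otherwise. This gambler is fixed at the start of the stage, and bets in exactly the rounds under consideration. In those rounds, (3) gives

$$\frac{8k}\epsilon\,\mathbb E_t\big[\zeta^e_t-(\zeta^e_t)^2\big]\ge\mathbb E_tr_t(\sigma_t)-v_t(\sigma_t)-\frac{\epsilon}{8kq_t(\sigma_t)}\ge\mathbb E_tr_t(\sigma_t)-b_t-\epsilon.$$

By (13), they contribute at most $\epsilon T+8k^2\Gamma/\epsilon=\epsilon T+O(H)$. The total for this step is $O(\epsilon T+kH+kL)$.

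**Step 3: Rounds with $\Delta_t>0$.** Now $i=g(s_{t-1})$ is an outside arm, and $\Delta_t\le V_t(i)-F_t$. Combine (9) and (10) with $v_t(i)-b_t=\epsilon-\gamma_t(i)$ and $\gamma_t\le\gamma_t(i)$. This gives

$$V^*_t-b_t+\frac{\Delta_t}\lambda\le\epsilon-\Big(1-4\alpha-\frac{5\alpha}\lambda\Big)\gamma_t(i)+\frac2\lambda\big[d_t(i)+\xi_t(i)+\xi_t(C)\big].$$

The coefficient in parentheses is nonnegative. The genie uses at most $S$ arms, and by Lemma 3 every account is at most $4H$ on $\mathcal E$. The bracket therefore sums to at most $(5S+1)H$ per stage. The total for this step is $O(\epsilon T+kSH/\lambda+L)$.

Adding the three steps proves the lemma. ∎

## Appendix F: Proof of Theorem 2

Put $B_0=B-M$. It suffices to prove the bounds $\Omega(\sqrt{MT})$ and $\Omega(\sqrt{B_0T})$ separately.

Bernoulli bandits are instances with one global state, and they force regret $\Omega(\sqrt{NT})$ for $T\ge N$ [12, Theorem 5.1]. This settles $M<6$, where $B\le5N$. Assume $M\ge6$, and put $m=\lfloor M/6\rfloor$.

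**Step 1: A random instance.** For an integer $n\ge1$ chosen later, let

$$\delta=\min\Big\{\tfrac12,\sqrt{\tfrac m{72n}}\Big\}.$$

The global states are $\pm1$, with $s_0$ uniform and $p_{ss'}=(1+\delta ss')/2$. Give each arm a fixed type $\theta_i\in\{\pm1\}$, with both types present.

Each arm has $6m$ symbols arranged in $2m$ triples. Half of the triples have sign $\beta=1$ and half have sign $\beta=-1$. A symbol of sign $\beta$ pays $1/2+\beta/4$. Arbitrarily small fixed perturbations make the rewards distinct and change the regret arbitrarily little. We therefore compute with the unperturbed rewards and let the player observe the symbol.

In each triple, independently, one uniformly chosen symbol decodes to $-\theta_i\beta$, and the other two decode to $\theta_i\beta$. Each global state then owns $3m$ symbols of each arm. The local chains are i.i.d. uniform on these sets, so

$$\mu^i_s=\tfrac12+\tfrac{\theta_is}{12},\qquad V^i_s=\tfrac12+\tfrac{\delta\theta_is}{12}.$$

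Since the local chains are memoryless, $R(T)=\mathbb E\sum_t[V_t^*-V_t(a_t)]$. Call round $t$ a *mistake* if $\theta_{a_t}\ne s_{t-1}$. Each mistake costs $\delta/6$.

Let $\mathbb P$ be the joint law of the decoders and the history, where the history includes the player's random seed. The symbol $Y_1$ is uniform. For $t\ge2$,

$$\mathbb P(Y_t=y\mid\text{decoders, history})=\frac{1+\delta\,\phi_{a_{t-1}}(Y_{t-1})\,\phi_{a_t}(y)}{6m}.\tag{14}$$

**Step 2: Playing an arm causes mistakes.** For a set $J$ of arms, let $T_J$ count the plays of $J$ in rounds $1,\dots,T-1$.

**Lemma 6.** *If $\mathbb P(T_J\ge n)\ge1/2$, the expected number of mistakes that immediately follow a play of $J$ is at least $n/24$.*

*Proof.* Define $\mathbb Q$ like $\mathbb P$, except that $Y_t$ is uniform whenever $a_{t-1}\in J$ or $a_t\in J$. Under $\mathbb Q$, the history is independent of the decoders of $J$.

Stop the history just before the reward of the $n$-th play of $J$, or after round $T-1$ if that is earlier. At most $2n$ observations before this time have a modified law. By (14), each contributes Kullback–Leibler divergence at most $\delta^2$. For the decoders and the stopped history together,

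$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le2n\delta^2\le m/36.$$

Fix $u\le n$, and suppose that the $u$-th play of $J$ occurs in round $t\le T-1$. For each possible symbol $Y_t=y$, the earlier history determines the type of $a_{t+1}$. Let $e_u$ be the fraction of symbols $y$ for which this type differs from $\phi_{a_t}(y)$.

Under $\mathbb Q$, given that history, $e_u$ is an average of $2m$ independent $[0,1]$-valued variables, one per triple. Each has mean at least $1/3$. By Hoeffding's lemma, $Z=\mathbf 1\{T_J\ge u\}(1/3-e_u)$ satisfies $\mathbb E_{\mathbb Q}e^{\eta Z}\le e^{\eta^2/(16m)}$ for all $\eta>0$. The Donsker–Varadhan inequality with $\eta=2m/3$ gives

$$\mathbb E_{\mathbb P}Z\le\frac{m}{36\eta}+\frac{\eta}{16m}=\frac1{12}.$$

Hence $\mathbb E_{\mathbb P}[\mathbf 1\{T_J\ge u\}e_u]\ge\frac16-\frac1{12}=\frac1{12}$. By (14), every symbol has at least half of its uniform probability. So, with probability at least $1/24$, the $u$-th play occurs and is followed by a mistake. Sum over $u$. ∎

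**Step 3: The bound $\Omega(\sqrt{MT})$.** Let $J$ contain all arms, and take $n=T-1$. Then $\delta=\sqrt{m/(72n)}$. By Lemma 6, the regret averaged over the decoders is at least $\delta n/144=\Omega(\sqrt{MT})$.

**Step 4: The bound $\Omega(\sqrt{B_0T})$.** If $T<144B_0$, then $B_0\le N^{2/3}T^{1/3}$ implies $B_0\le12N$, and the Bernoulli bound suffices. Otherwise, take $n=\lfloor T/(8B_0)\rfloor\ge18$.

Suppose first that $\mathbb P(T_{\{i\}}\ge n)\ge1/2$ for every arm $i$. Applying Lemma 6 to each arm, the average regret is at least

$$\frac{N\delta n}{144}=\Omega\Big(\min\Big\{\frac{NT}{B_0},\,N\sqrt{\frac{MT}{B_0}}\Big\}\Big)=\Omega(\sqrt{B_0T}),$$

because $B_0^3\le N^2T$ and $B_0\le N\sqrt M$.

Otherwise, some arm $i$ has $\mathbb P(T_{\{i\}}<n)>1/2$. Let $\kappa=1/\sqrt{8n}\le1/12$. Define $\mathbb P'$ by changing only the local laws of arm $i$. In state $s$, a symbol of sign $\beta$ belonging to $s$ now has probability

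$$\frac{1+\kappa(\beta-\theta_is/3)}{3m}.$$

Under the original local law, $\beta$ has mean $\theta_is/3$ and variance $8/9$. The new probabilities thus sum to one, and both means of arm $i$ rise by $2\kappa/9$.

Bounding KL by the $\chi^2$ divergence, each play of $i$ contributes at most $\frac{(8/9)\kappa^2}{1-4\kappa/3}\le\kappa^2$ to $\mathrm{KL}(\mathbb P\|\mathbb P')$. Stopping at the $n$-th play of $i$ and using Pinsker's inequality gives

$$\mathbb P'(T_{\{i\}}<n)\ge\tfrac12-\sqrt{n\kappa^2/2}=\tfrac14.$$

The number of rounds with $s_{t-1}=\theta_i$ has mean $T/2$ and variance at most $\frac T4\cdot\frac{1+\delta}{1-\delta}\le\frac{3T}4$. By Chebyshev's inequality, it is below $T/4$ with probability at most $12/T\le1/8$.

With $\mathbb P'$-probability at least $1/8$, there are therefore at least $T/4-n\ge T/8$ such rounds in which $i$ is not played. Each costs at least $2\kappa/9$. The average regret under $\mathbb P'$ is at least $\kappa T/288=\Omega(\sqrt{B_0T})$.

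In every case, some fixed choice of decoders has regret at least the average. The global transition matrix is fixed within each construction, so revealing it does not affect the argument. ∎
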